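# ON THE LIMITS OF EXTRAPOLATION WITH MATRIX POWERS FOR SINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an iteration matrix $T$ cannot be made semiconvergent by extrapolation, Wang and Song replace $I-T$ by its square. We study how far this device extends if $s$ arbitrary powers of $I-T$ are used, each with its own parameter. Let $I-T$ be real, of index one and of rank at most $n$. For $s=1$ the exponent needed in the worst case is exactly $2^{n-1}$. We prove that it is still $2^{n-o(n)}$ whenever $s=o(\ln n)$, and that the optimum convergence factor can then be doubly exponentially close to 1. For every $s\le n$ we give a lower bound for the logarithm of the worst-case exponent. This bound is sharp up to a constant factor among matrices whose distinct, nonconjugate eigenvalues have moduli differing by a factor of at least $e^{1/n}$.

*Mathematics subject classification:* 65F10, 11J13.

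*Key words:* Singular systems, Extrapolated iterative method, Semiconvergence, Sparse polynomial, Lower bound.

## 1. Introduction

Let
$$Ax=b \tag{1.1}$$
be a solvable linear system with a real, singular, nonzero square matrix $A$. A real splitting $A=M-N$ with $M$ nonsingular gives the iteration matrix $T=M^{-1}N$. Throughout the paper we write
$$B=I-T=M^{-1}A,\qquad \Lambda=\sigma(B)\setminus\{0\},$$
and assume that $\operatorname{index}(B)=1$. An iteration is called semiconvergent if it converges to a solution of (1.1) from every starting vector.

The extrapolation method has the iteration matrix $I-\omega B$. Its semiconvergence and optimum parameter are well understood (cf. [3, 9, 10], and [12] for nonsingular systems). A suitable real $\omega$ exists exactly when $\Lambda$ lies in the open right or the open left half-plane.

To reach other spectra, Wang and Song [11, Theorem 2.4] extrapolate $T(2I-T)=I-B^2$. They show that this succeeds under conditions which place the squares of the points of $\Lambda$ in one of these half-planes. Polynomials in the matrix play a similar role in the non-stagnation conditions of Simoncini and Szyld [8].

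If the square fails, one may try a higher power, or a few powers with separate parameters. Let $\mathcal P_s$ be the set of polynomials
$$f(z)=\omega_1z^{k_1}+\cdots+\omega_sz^{k_s},\qquad 1\le k_1<\cdots<k_s,\quad \omega_i\in\mathbb C .$$
Each $f\in\mathcal P_s$ defines the method
$$x^{(t+1)}=x^{(t)}+\sum_{i=1}^s\omega_iB^{k_i-1}M^{-1}\bigl(b-Ax^{(t)}\bigr),\qquad t=0,1,2,\ldots, \tag{1.2}$$
with iteration matrix $I-f(B)$. The method of [11, Theorem 2.4] is the case $f(z)=\omega z^2$. We put
$$\vartheta_f=\max_{\lambda\in\Lambda}|1-f(\lambda)|,\qquad d_s(B)=\min\{\deg f:\ f\in\mathcal P_s,\ \vartheta_f<1\}.$$
Thus $d_s(B)$ is the least degree of a semiconvergent method with $s$ parameters, chosen with full knowledge of the spectrum. Let $D(n,s)$ be its maximum over all such $B$ of rank at most $n$.

The two ends of the range are elementary. The polynomial $1-\prod_{\lambda\in\Lambda}(1-z/\lambda)$ shows that $D(n,n)\le n$, and Dirichlet's box principle leads to $D(n,1)=2^{n-1}$ (Theorem 2.1). One might expect $s$ terms to share the eigenvalues among themselves and reduce the degree to about $2^{n/s}$. Our main result, Theorem 2.2, shows that this is false:
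$$D(n,s)=2^{\,n-o(n)}\qquad\text{whenever } s=o(\ln n).$$

For all $n\ge2$ and $1\le s\le n$ we prove that $\ln D(n,s)\ge c\,\Psi(n,s)$, where $c>0$ is an absolute constant and
$$\Psi(n,s)=\min\Bigl\{n,\ \frac ns\Bigl(\ln n+\ln s\cdot\ln\min\{s,n/s\}\Bigr)\Bigr\}. \tag{1.3}$$
In particular, a degree polynomial in $n$ can be guaranteed only with a number of parameters proportional to $n$.

Call $B$ *$\delta$-separated* if $\bigl|\ln|\lambda/\mu|\bigr|\ge\delta$ for all $\lambda,\mu\in\Lambda$ that are neither equal nor conjugate. Among $1/n$-separated matrices we show that $\Psi(n,s)$ is the exact order of the logarithm of the worst-case degree. For arbitrary moduli we do not obtain a matching upper bound over the whole range of $s$.

The case $s=1$ is a recurrence problem of a classical kind (cf. [2, 4] for recent bounds for unitary matrices). Trade-offs between degree and sparsity have been studied for sign representation of parity by multivariate polynomials [1]. We know of no earlier bound of this type for the methods (1.2) with $s\ge2$. Our proofs use the classical principle of the dominant term on a Newton polygon [5] and a packing of Schrijver and Polak [6, Chapter 9]. The random construction in Lemma 2.4 is in the spirit of tree codes [7].

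Section 2 contains the lower bounds and Section 3 the matching upper bound. In Section 4 the main result is applied to the Jacobi method.

## 2. Determination of Lower Bounds

We write $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer, and $e(x)=\exp(2\pi\mathrm ix)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Lemma 2.1.** *For $f\in\mathcal P_s$ the following statements hold.*

(i) *The method* (1.2) *is semiconvergent if and only if $\vartheta_f<1$.*

(ii) *Replacing each $\omega_i$ by its real part does not increase $\vartheta_f$.*

(iii) *If $\vartheta_f<1$, then $\operatorname{Re}f>0$ on $\Lambda$. If $\operatorname{Re}f>0$ on $\Lambda$, then $\vartheta_{\tau f}<1$ for all small $\tau>0$.*

*Proof.* The space is the direct sum of the kernel and the range of $B$. Each step multiplies the error by $I-f(B)$. This matrix is the identity on the kernel and has the eigenvalues $1-f(\lambda)$, $\lambda\in\Lambda$, on the range. This gives (i).

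The polynomial in (ii) is $\frac12\bigl(f(z)+\overline{f(\bar z)}\bigr)$, and $\Lambda$ is closed under conjugation, so (ii) follows from the triangle inequality. Part (iii) follows from $|1-\tau f|^2=1-2\tau\operatorname{Re}f+\tau^2|f|^2$. $\square$

From now on all parameters may be taken real. We first settle the case of one power, by adapting Dirichlet's argument and its standard extremal example.

**Theorem 2.1.** *For every $n\ge1$, $D(n,1)=2^{n-1}$.*

*Proof.* Let the nonreal eigenvalues form $m$ conjugate pairs, with arguments $\pm2\pi\alpha_j$. Divide $(\mathbb R/\mathbb Z)^m$ into $4^m$ half-open cubes of side $1/4$. Two of the points $k\alpha$, $0\le k\le4^m$, share a cube. Hence some $1\le k\le4^m$ satisfies $\|k\alpha_j\|<1/4$ for all $j$.

Suppose that $\Lambda$ has real points, all of one sign. Replacing $B$ by $-B$ if necessary, we may assume that they are positive. Then $d_1(B)\le4^m\le2^{n-1}$. If both signs occur, then $n\ge2m+2$, and the same argument for $B^2$ gives $d_1(B)\le2\cdot4^m\le2^{n-1}$.

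If $\Lambda$ has no real point, consider the $4^m+2$ points
$$(k\alpha_j+\varepsilon/2)_{j\le m},\qquad 0\le k\le4^m/2,\quad\varepsilon\in\{0,1\}.$$
Two of them share a cube, and they have different values of $k$. Their difference gives an exponent $1\le k\le4^m/2\le2^{n-1}$ for which the numbers $\cos2\pi k\alpha_j$ are all positive or all negative.

For the lower bound with $n=2m+1$, take $\Lambda=\{1\}\cup\{e(\pm4^{-j}):1\le j\le m\}$. The eigenvalue 1 forces $\omega>0$. Any $1\le k<4^m$ equals $4^{j-1}u$ with $j\le m$ and $4\nmid u$, and then $\cos(2\pi k4^{-j})\le0$.

For $n=2m+2$, take $\Lambda=\{\pm1\}\cup\{e(\pm4^{-j}/2):1\le j\le m\}$. Now $k$ must be even, and the preceding argument applies to $k/2$. $\square$

For several powers we use a combinatorial model of the dominant exponent of $f$ on circles of increasing radius.

**Definition 2.1.** Fix an integer $s\ge1$ and a real number $Q\ge32$. A *word* of length $L$ is a real sequence $w=(\beta_1,\ldots,\beta_L)$. A *path* on $w$ consists of real numbers $0<\kappa_1\le\cdots\le\kappa_L$ and a set of at most $s$ indices, called *breaks*, such that

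- $\|\kappa_j\beta_j\|\le1/Q$ if $j$ is not a break;
- $\kappa_j=\kappa_{j+1}$ if neither $j$ nor $j+1$ is a break.

The word has *gain* $G\ge1$ if every path with $\kappa_1\ge1$ satisfies $\kappa_L\ge G$.

A path restricts to a path on any block of consecutive letters. Therefore, if $w$ and $w'$ have gains $G$ and $G'$, then
$$\text{the concatenation }(w,\ w'/G)\text{ has gain }GG'. \tag{2.1}$$

**Definition 2.2.** Let $0<\eta\le1/2$. A finite set $\mathcal N$ of nonnegative integers containing 0 is a *$(Q,\eta)$-test* if, for real $y$, the inequalities $\cos2\pi\nu y>-\eta$ for all $\nu\in\mathcal N$ imply $\|y\|\le1/Q$.

**Lemma 2.2.** *Suppose that there are a word of length $L$ and gain $G$, and a $(Q,\eta)$-test with $m$ elements. Put $\rho=1+2/\eta$. Then there is a real, normal, singular, $1/m$-separated matrix $B$ of rank at most $2mL+s$ such that $1\le|\lambda|\le\rho^{4(L+s)}$ on $\Lambda$ and*
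$$d_s(B)\ge G,\qquad \vartheta_f\ge1-se^{-G}\quad\text{for all }f\in\mathcal P_s .$$

*Proof.* Write the test as $\{\nu_0=0,\nu_1,\ldots,\nu_{m-1}\}$. Let $B$ be a real normal matrix whose eigenvalues, all simple, are 0, the numbers
$$\rho^{\,4j+t/m}\,e(\pm\nu_t\beta_j),\qquad1\le j\le L,\quad0\le t<m,$$
and the numbers $\rho^{4j}$, $L<j\le L+s$. Since $\rho\ge5$, the assertions on the rank and the moduli hold.

Let $f\in\mathcal P_s$ be real with $\vartheta_f<1$. The convex piecewise linear function
$$\varphi(x)=\max_{\omega_i\ne0}\bigl(\log_\rho|\omega_i|+k_ix\bigr)$$
has at most $s-1$ corners. Let $\kappa_j\ge1$ be its right derivative at $4j$. Call $j$ a break if $(4j-2,4j+2]$ contains a corner.

If $j$ is not a break, a single term $\omega z^{\kappa_j}$ realizes $\varphi$ on $[4j-2,4j+2]$. For $\rho^{4j}\le|z|\le\rho^{4j+1}$, the term with exponent $k$ then has modulus at most $\rho^{-|k-\kappa_j|}|\omega z^{\kappa_j}|$. Summing two geometric series, we get
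$$|f(z)-\omega z^{\kappa_j}|\le\frac2{\rho-1}|\omega z^{\kappa_j}|=\eta\,|\omega z^{\kappa_j}|. \tag{2.2}$$
If also $j\le L$, then Lemma 2.1(iii) and (2.2) give
$$\operatorname{sgn}(\omega)\cos(2\pi\nu_t\kappa_j\beta_j)>-\eta,\qquad0\le t<m.$$
The case $t=0$ shows that $\omega>0$, and the test yields $\|\kappa_j\beta_j\|\le1/Q$. Thus $(\kappa_j)_{j\le L}$ is a path, and $\deg f\ge\kappa_L\ge G$.

Some $j$ with $L<j\le L+s$ is not a break. Since $|f|<2$ on $\Lambda$, (2.2) gives $\rho^{\varphi(4j)}<4$. Convexity gives $\varphi(4j)\ge\varphi(4L)+4G$. At the eigenvalue $\rho^{4L}$ we therefore have
$$|f(\rho^{4L})|\le s\rho^{\varphi(4L)}\le4s\rho^{-4G}\le se^{-G},$$
which proves the bound for $\vartheta_f$. $\square$

To reach the base 2 of Theorem 2.1, each element of a test must contribute a factor of almost 4 to $Q$.

**Lemma 2.3.** (i) *The set $\{0,1,2,4,8,16\}$ is a $(32,1/2)$-test.*

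(ii) *For every $0<\gamma<1$ there is $\eta>0$ such that, for all large $m$, there is a $(4^{(1-\gamma)m},\eta)$-test with at most $m$ elements.*

*Proof.* The inequality $\cos2\pi x>-1/2$ means $\|x\|<1/3$. If $\|x\|<1/3$ and $\|2x\|<1/3$, then $\|2x\|=2\|x\|$. Hence
$$\cos(2\pi2^ly)>-\tfrac12\quad(0\le l\le p)\qquad\Longrightarrow\qquad\|y\|<2^{-p}/3. \tag{2.3}$$
This proves (i).

For (ii), fix an integer $r\ge2$ with $(r-1)/(r+1)>1-\gamma$, and put $q=(2\cdot4^r+1)/3$, an odd integer. We use the fact that, for integers $a$,
$$\max_{0\le l\le r}\|4^la/q\|\ge\frac14+\frac1{4q}\qquad\text{whenever }q\nmid a. \tag{2.4}$$
This is a form of the packing in [6, Chapter 9]; we include a proof.

If (2.4) fails, then each $4^la/q$ is congruent modulo 1 to a number $x_l$ with $0<|x_l|<1/4$. The integer $4x_l-x_{l+1}$ must equal $\frac12(\operatorname{sgn}x_l-\operatorname{sgn}x_{l+1})$. As $4\equiv1\pmod3$, the integer $Z=4^rx_0-x_r$ satisfies
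$$Z\equiv\tfrac12(\operatorname{sgn}x_0-\operatorname{sgn}x_r)\pmod3 .$$
On the other hand, $qx_0$ is an integer and $3qx_0=2Z+(2x_r+x_0)$. So $2x_r+x_0$ is an integer of modulus less than 1, and it vanishes. Then $3\mid Z$, while $x_0$ and $x_r$ have opposite signs. This contradiction proves (2.4).

Now put $\eta=\sin(\pi/(4q))$ and $p=\lfloor(m-2r-4)/(r+1)\rfloor$, and let
$$\mathcal N=\{0\}\cup\{4^lq^t:0\le l\le r,\ 0\le t<p\}\cup\{2^lq^p:0\le l\le2r+2\}.$$
This set has at most $m$ elements. Suppose that $\cos2\pi\nu y>-\eta$, that is, $\|\nu y\|<\frac14+\frac1{8q}$, for all $\nu\in\mathcal N$. By (2.3), $\|q^py\|<1/(12q)$.

Assume that $\|q^{t+1}y\|<1/(12q)$ for some $0\le t<p$. Write $q^ty=(a+\zeta)/q$ with $a\in\mathbb Z$ and $|\zeta|=\|q^{t+1}y\|$. For $l\le r$ we have $4^l|\zeta|/q<1/(8q)$, so (2.4) forces $q\mid a$. Hence $\|q^ty\|=\|q^{t+1}y\|/q$. Downward induction gives
$$\|y\|\le q^{-p}\le4^{-(r-1)p}\le4^{-(1-\gamma)m}$$
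for all large $m$. $\square$

The next lemma is the central construction. Its letters $\beta_j$ are random and of size about $g^{-j}$. A path could continue without further breaks once $\log_g\kappa_j$ fell well below $j$. However, each unbroken run can remove only about a fraction $\xi$ of the lead $\log_g\kappa_j-j$, so $s$ breaks do not suffice to lose a large initial lead.

**Lemma 2.4.** *Let $0<\xi<1$ and let $P\ge1$ be an integer. Put $H=Q/16$ and $\ell_0=\log_H(2PQ)$. There is a word of gain $H^{\xi P}$ and length at most*
$$P+2(s+1)^2(1-\xi)^{-s-1}(\ell_0+1).$$

*Proof.* Put $g=H^\xi$. We first find $\beta_1,\ldots,\beta_P$ such that, for all integers $a\ge0$ and $\ell\ge1$ with $a+\ell\le P$, and all real $v\ge\ell$,
$$\|g^{a+v}\beta_j\|\le1/Q\quad(a<j\le a+\ell)\qquad\Longrightarrow\qquad\ell<\xi v+\ell_0. \tag{2.5}$$

Choose the $\beta_j$ independently and uniformly in $[0,g^{-j}]$. Fix $a$ and $\ell$, and put $X=H^\ell/(2PQ)$. If $v$ violates (2.5), then $\kappa=g^{a+v}$ lies in $[g^{a+\ell},g^aX]$, so in particular $X\ge1$. Round $\kappa$ up to a multiple $\kappa'$ of $g^a/Q$. There are at most $2QX$ possible values of $\kappa'$, and $\|\kappa'\beta_j\|\le2/Q$ for $a<j\le a+\ell$.

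For fixed $\kappa'\ge g^{a+\ell}$, each of these numbers $\kappa'\beta_j$ is uniform on an interval of length at least 1. Each inequality therefore has probability at most $8/Q$. So (2.5) fails for the pair $(a,\ell)$ with probability at most
$$2QX(8/Q)^\ell=2^{-\ell}/P.$$
The sum over all pairs is less than 1, and the required $\beta_j$ exist.

Put $u_0=(s+1)(1-\xi)^{-s-1}(\ell_0+1)$. Consider a path on $(\beta_1,\ldots,\beta_P)$ with $\kappa_1\ge g^{u_0}$ and breaks $a_1<\cdots<a_r$, where $r\le s$. Set
$$a_0=0,\quad a_{r+1}=P+1,\quad\kappa_0=g^{u_0},\quad\kappa_{P+1}=\kappa_P,\quad u_i=\log_g\kappa_{a_i}-a_i .$$
We prove by induction that
$$u_i\ge(1-\xi)^iu_0-i(\ell_0+1),\qquad0\le i\le r+1. \tag{2.6}$$

Assume (2.6) for some $i\le r$. Let $a=a_i$, $\ell=a_{i+1}-a-1$ and $v=\log_g\kappa_{a+1}-a$, so that $v\ge u_i$. The choice of $u_0$ gives $(1-\xi)v\ge\ell_0+1$. Hence the positive integer $\ell'=\lceil\xi v+\ell_0\rceil$ is at most $v$. If $\ell\ge\ell'$, the first $\ell'$ letters after $a$ contradict (2.5). Thus $\ell<\xi v+\ell_0$, and
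$$u_{i+1}\ge v-\ell-1\ge(1-\xi)u_i-(\ell_0+1).$$
This proves (2.6). It follows that $u_{r+1}\ge0$, and so $\kappa_P\ge g^P$.

It remains to enforce the initial lead. The word consisting of $s+1$ letters $1/(2H)$ has gain $H$. Indeed, one of its indices is not a break, and $\|\kappa/(2H)\|\ge8/Q$ for $1\le\kappa\le H$. By (2.1), $\lceil u_0\rceil$ rescaled copies form a word of gain $g^{u_0}$ and length at most $2u_0(s+1)$. Placing this word in front of $(\beta_1,\ldots,\beta_P)$ completes the proof. $\square$

We can now prove the main result.

**Theorem 2.2.** *For every $0<\varepsilon<1$ there are $c_\varepsilon>0$ and $n_\varepsilon$ with the following property. If $n\ge n_\varepsilon$ and $1\le s\le c_\varepsilon\ln n$, then there is a real, normal, singular, $1/n$-separated matrix $B$ of rank at most $n$ such that*
$$d_s(B)\ge2^{(1-\varepsilon)n},\qquad\inf_{f\in\mathcal P_s}\vartheta_f\ge1-\exp\bigl(-2^{(1-\varepsilon)n}\bigr). \tag{2.7}$$
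*The ratio of its largest to its smallest nonzero singular value is bounded in terms of $s$ and $\varepsilon$ alone. In particular, $D(n,s)=2^{n-o(n)}$ whenever $s=o(\ln n)$.*

*Proof.* Put $\gamma=\varepsilon/5$ and $c_\varepsilon=1/(4\ln(1/\gamma))$. Let
$$P=\bigl\lceil8(s+1)^2\gamma^{-s-2}\bigr\rceil,\qquad m=\Bigl\lfloor\frac{n-s}{2(1+\gamma)P}\Bigr\rfloor,\qquad Q=4^{(1-\gamma)m}.$$
For large $n$ we have $P\le\sqrt n$ and $m\ge\sqrt n/3$. So Lemma 2.3(ii) supplies a $(Q,\eta)$-test with at most $m$ elements, where $\eta$ depends only on $\varepsilon$.

Apply Lemma 2.4 with $\xi=1-\gamma$. For large $n$ we have $\ell_0\le3$, and the word has length
$$L\le P+8(s+1)^2\gamma^{-s-1}\le(1+\gamma)P.$$
Its gain $G$ satisfies
$$\log_2G=(1-\gamma)P\bigl(2(1-\gamma)m-4\bigr)=\frac{(1-\gamma)^2}{1+\gamma}\,n-O(\sqrt n)\ge(1-4\gamma)n.$$
Since $2mL+s\le n$, Lemma 2.2 gives (2.7) for large $n$. The ratio of singular values is at most $\rho^{4(2P+s)}$, which depends only on $s$ and $\varepsilon$. The last assertion follows because $D(n,s)\le D(n,1)=2^{n-1}$. $\square$

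The second bound in (2.7) places no restriction on the degree of $f$.

For large $s$ a second construction gives more. It uses the fact that a monotone path of small total growth must be nearly constant over long stretches.

**Lemma 2.5.** *Let $Q=32$, let $R\ge3$ and $h\ge1$ be integers, and put $J=2^h$. There is a word of gain $R^J$ and length at most $520R^2J^3+32sJ/h$.*

*Proof.* For $0\le j<J$, with binary expansion $j=\sum_lj_l2^l$, define
$$\tau_j=\sum_{l=0}^{h-1}j_l\,R^{-(j\bmod2^{l+1})}.$$
Let $0\le l<h$ and $2^l\le i<2^{l+1}$. Call $(j',j)$ an *$i$-pair* if $0\le j<J$, $j\equiv i\pmod{2^{l+1}}$ and $j'=j-2^l$. There are $J/2^{l+1}$ such pairs, and their intervals $[j',j]$ are disjoint.

In $\tau_j-\tau_{j'}$ the digits below $l$ cancel, and digit $l$ contributes $R^{-i}$. The higher digits contribute to each of $\tau_j,\tau_{j'}$ a number in $[0,R^{-i}/(R-1)]$. Thus
$$\tfrac12R^{-i}\le\tau_j-\tau_{j'}\le\tfrac32R^{-i}. \tag{2.8}$$

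Put $U=4R$. A *round* is the concatenation, in any order, of the blocks
$$w_{p,v}=\Bigl(\frac vUR^{-p}\tau_j\Bigr)_{0\le j<J},\qquad-J\le p<J,\quad1\le v\le U,$$
where $p$ and $v$ are integers. It has length $2J^2U$. Our word consists of $64RJ+\lceil8(s+1)/(hJU)\rceil$ identical rounds, so its length obeys the stated bound.

Suppose that a path has all its values in $[1,R^J)$. For each integer $0\le a<J$, divide $[R^a,R^{a+1})$ into half-open cells of length $R^a/64$. There are fewer than $64RJ$ cells. By monotonicity, in at least $8(s+1)/(hJU)$ rounds the path stays in a single cell. We show that each such round contains at least $hJU/8$ breaks. This gives at least $s+1$ breaks in total, a contradiction.

Fix such a round, and let $\kappa^*\in[R^a,R^{a+1})$ be the left end of its cell. Fix $1\le i<J$ and an $i$-pair $(j',j)$. Put
$$p=a-i,\qquad Y=R^{-p}(\tau_j-\tau_{j'}),\qquad x=\kappa^*Y/U.$$
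By (2.8), $Y\le\frac32R^{-a}$ and $1/(2U)\le x\le3/8$.

If the interval $[j',j]$ of the block $w_{p,v}$ contains no break, the path has a constant value $\kappa$ there, and $\|\kappa Yv/U\|\le2/32$. Since $|\kappa-\kappa^*|Y\le1/32$, this implies $\|vx\|\le3/32$.

The integer $v_0=\lceil1/(4x)\rceil$ satisfies $v_0\le U/2$ and $1/4\le v_0x\le5/8$. Hence $\|vx\|$ and $\|(v+v_0)x\|$ cannot both be at most $3/32$. Each integer occurs in at most two of the pairs $\{v,v+v_0\}$, $1\le v\le U/2$. So for at least $U/4$ values of $v$, the interval $[j',j]$ of $w_{p,v}$ contains a break.

Different values of $i$ use different blocks, so all the intervals counted are disjoint. The number of breaks in the round is therefore at least
$$\sum_{l=0}^{h-1}2^l\cdot\frac J{2^{l+1}}\cdot\frac U4=\frac{hJU}8 .\qquad\square$$

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $1\le s\le n$, some real, normal, singular, $1/6$-separated matrix $B$ of rank at most $n$ satisfies*
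$$\ln d_s(B)\ge c\,\Psi(n,s).$$

*Proof.* For bounded $n$ it suffices to take $\Lambda=\{\pm\mathrm i\}$, for which $d_s(B)=2$. So let $n$ be large, and put $W=\lfloor n/13\rfloor$ and $s_1=\lfloor W/1104\rfloor$.

Assume first that $s\le s_1$, and take $Q=32$. By Lemmas 2.2 and 2.3(i), it suffices to find a word of length at most $W$ whose gain $G$ satisfies $\ln G\ge c\Psi(n,s)$.

If $s\le W^{1/8}$, apply Lemma 2.4 with $P=\lfloor W/2\rfloor$ and $\xi=\min\{1/2,(\ln W)/(16s)\}$. Then $(1-\xi)^{-s-1}\le e^{4\xi s}\le W^{1/4}$. The length is $P+O(W^{1/2}\ln W)\le W$, and
$$\ln G=\xi P\ln2\ge c\min\Bigl\{n,\frac ns\ln n\Bigr\}. \tag{2.9}$$

If $s\ge243$, let $R=\lfloor s^{1/5}\rfloor$, and let $J=2^h$ be the largest power of two not exceeding $\min\{s^{1/5},W/(552s)\}$. Then $R\ge3$, $h\ge1$ and $R^2J^3\le s$. The word of Lemma 2.5 has length at most $552sJ/h\le W$. By (2.1) we can concatenate at least $Wh/(1104sJ)$ rescaled copies within the length $W$. This gives
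$$\ln G\ge\frac{Wh\ln R}{1104\,s}\ge c\,\frac ns\,\ln s\cdot\ln\min\{s,n/s\}. \tag{2.10}$$

For $s<243$, (2.9) gives $\ln G\ge cn$. For $243\le s\le W^{1/8}$, the larger of (2.9) and (2.10) is at least $c\Psi(n,s)$. For $W^{1/8}<s\le s_1$, (2.10) alone suffices, since $\ln s\ge c\ln n$ and $\ln\min\{s,n/s\}\ge1$.

Finally, let $s>s_1$, so that $\Psi(n,s)\le C\ln n$. Use the matrix constructed for $s_1$. A polynomial without constant term either has at most $s_1$ terms or has degree greater than $s_1$. Hence $d_s(B)\ge\min\{d_{s_1}(B),s_1\}\ge n^c$. $\square$

**Corollary 2.1.** *Fix $a\ge1$. If $n$ is sufficiently large and $D(n,s)\le n^a$, then $s\ge cn/a$.*

*Proof.* For $s\le n$, Theorem 2.3 gives $a\ln n\ge c\min\{n,(n/s)\ln n\}$. For large $n$ the minimum must be attained by its second entry. $\square$

## 3. Determination of Upper Bounds and the Optimum Order

We now show that the bound (1.3) cannot be improved for separated spectra.

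**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $1\le s\le n$ and $0<\delta\le1$. If $B$ is real, of index one, of rank at most $n$ and $\delta$-separated, then*
$$\ln d_s(B)\le C\,\Psi(n,s)+\ln(1/\delta).$$

*Proof.* Let $\Psi_0\ge\ln n$ be the second entry of the minimum in (1.3). By Theorem 2.1 we may assume that $s\ge2$, and it suffices to prove the bound with $\Psi_0$ in place of $\Psi$.

Let $L$ be the least power of two with $L\ge3n/s$, and put $W=\lfloor s/2\rfloor L$. Then $n\le W\le3n$. Define
$$\Sigma=\sum_{\ell=2,4,8,\ldots,L}\ln\bigl(8\max\{1,s/\ell\}\bigr),\qquad\gamma=\frac{6\Sigma}s,\qquad K=2se^{2\gamma W},\qquad\Delta=\Bigl\lceil\frac{2\ln(6K)}\delta\Bigr\rceil .$$
We have $\gamma\ge1/s$ and $\Sigma\le\ln8\cdot\log_2L+\ln s\cdot\log_2\min\{s,L\}$. Consequently
$$\ln(\Delta K)\le C\Psi_0+\ln(1/\delta). \tag{3.1}$$
We shall construct $f\in\mathcal P_s$ of degree at most $\Delta K$ with $\operatorname{Re}f>0$ on $\Lambda$.

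List the points of $\Lambda$ in the closed upper half-plane by increasing modulus as $\lambda_1,\ldots,\lambda_{n'}$. Write $\lambda_j^\Delta=|\lambda_j|^\Delta e(\alpha_j)$, and put $\alpha_j=0$ for $n'<j\le W$. Choose $u$ uniformly in $[0,\gamma W]$, and set
$$t_j=2s\,e^{u+\gamma j}\le K,\qquad0\le j\le W.$$
For an interval $I=\{a+1,\ldots,a+\ell\}\subset\{1,\ldots,W\}$, let
$$\mathcal B_I=\{k\in\mathbb Z:\ \|k\alpha_j\|\le1/6\ \text{ for all }j\in I\}.$$
Call $I$ *good* if $\mathcal B_I$ meets $(t_a,t_{a+\ell}]$, and *bad* otherwise. With $\theta=\min\{1,\ell/s\}$, we claim that
$$\Pr(I\text{ is bad})\le\frac{3\ell\ln(8/\theta)}{\gamma W}. \tag{3.2}$$

Let $\mu(X)$ be the largest size of a set of integers in $[0,X]$ in which no difference of distinct elements belongs to $\mathcal B_I$. The function $\mu$ is nondecreasing, and $1\le\mu\le6^\ell$ by the box principle.

Put $t=t_a$. Then $\theta t\ge2$ and $t_{a+\ell}\ge(1+\theta)t$. Choose an integer $k_0\in(t+\theta t/4,\,t+3\theta t/4]$ and a set $F$ attaining $\mu(\theta t/4)$. Every difference between an element of $k_0+F$ and an element of $F$ lies in $(t,t+\theta t]$. If $I$ is bad, the set $F\cup(k_0+F)$ therefore shows that
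$$\mu(2t)\ge2\mu(\theta t/4).$$

Regard $\psi(u)=\log_2\mu(\theta t/4)$ as a function of $u\in\mathbb R$. It is nondecreasing, with values in $[0,3\ell]$. If $I$ is bad, then $\psi(u+\ln(8/\theta))-\psi(u)\ge1$. The integral of this nonnegative difference over $\mathbb R$ is at most $3\ell\ln(8/\theta)$, which proves (3.2).

Divide $\{1,\ldots,W\}$ into $\lfloor s/2\rfloor$ intervals of length $L$. Repeated halving produces $W/\ell$ intervals of each length $\ell=L,L/2,\ldots,2$. By (3.2), the expected number of bad intervals among all of these is at most $3\Sigma/\gamma=s/2$. Fix $u$ for which their number is at most $s/2$.

Starting from the intervals of length $L$, halve bad intervals until every piece is good or is a single index. Each halving adds one piece, so there are at most $s$ pieces. We assign to each piece $I=\{a+1,\ldots,a+\ell\}$ an integer $k\in(t_a,t_{a+\ell}]$ and a sign $\varepsilon$ such that
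$$\varepsilon\cos2\pi k\alpha_j\ge\frac1{2K},\qquad j\in I. \tag{3.3}$$

For a good piece take $k\in\mathcal B_I$ and $\varepsilon=1$. For a single index $j$, the interval $(t_{j-1},t_j]$ contains two consecutive integers $k,k+1$. Put $\phi=2\pi\alpha_j$ and $y=\max\{|\cos k\phi|,|\cos(k+1)\phi|\}$. The subtraction formula for the sine gives $|\sin\phi|\le2y$, and hence
$$1\le|\cos k\phi|+|\sin k\phi|\le(2k+1)y\le2Ky.$$
So one of the two integers satisfies (3.3) with a suitable sign.

Discard the indices beyond $n'$. The remaining nonempty pieces $I_1<\cdots<I_r$ have integers $k_1<\cdots<k_r\le K$ and signs $\varepsilon_1,\ldots,\varepsilon_r$. Let $\rho_i$ be the geometric mean of the last modulus $|\lambda_j|$ in $I_i$ and the first in $I_{i+1}$. Define
$$f(z)=\sum_{i=1}^r\varepsilon_ic_iz^{\Delta k_i},\qquad c_1=1,\quad c_{i+1}=c_i\,\rho_i^{-\Delta(k_{i+1}-k_i)}.$$
The terms $i$ and $i+1$ have equal modulus on $|z|=\rho_i$.

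Let $j\in I_i$. By separation, $|\lambda_j|\le e^{-\delta/2}\rho_l$ for $l\ge i$, and $|\lambda_j|\ge e^{\delta/2}\rho_l$ for $l<i$. At $z=\lambda_j$, each step away from the $i$-th term therefore multiplies the modulus of the term by at most $e^{-\Delta\delta/2}\le1/(6K)$. By (3.3),
$$\operatorname{Re}f(\lambda_j)\ge c_i|\lambda_j|^{\Delta k_i}\Bigl(\frac1{2K}-\frac2{6K-1}\Bigr)>0.$$
Since $f$ is real, the same holds at $\bar\lambda_j$. Lemma 2.1(iii) and (3.1) complete the proof. $\square$

Combining Theorems 2.3 and 3.1, we obtain the exact order.

**Corollary 3.1.** *Let $D^*(n,s)$ be the maximum of $d_s(B)$ over the real $1/n$-separated matrices of index one and rank at most $n$. For $n\ge6$ and $1\le s\le n$,*
$$c\,\Psi(n,s)\le\ln D^*(n,s)\le C\,\Psi(n,s).$$

Table 3.1 lists the resulting regimes for large $n$. Its first line follows from Theorems 2.1 and 2.2 and also holds for $D(n,s)$. For $D(n,s)$, the other lines are established here only as lower bounds.

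**Table 3.1:** Worst-case degree for $1/n$-separated matrices.

| Number of parameters | $\ln D^*(n,s)$ |
|---|---|
| $s=o(\ln n)$ | $(1-o(1))\,n\ln2$ |
| $\ln n\le s\le e^{\sqrt{\ln n}}$ | $\Theta\bigl((n/s)\ln n\bigr)$ |
| $e^{\sqrt{\ln n}}\le s\le\sqrt n$ | $\Theta\bigl((n/s)\ln^2s\bigr)$ |
| $\sqrt n\le s\le n$ | $\Theta\bigl((n/s)\ln n\,\ln(2n/s)\bigr)$ |

## 4. An Application

The examples of Section 2 can be realized with $M=I$ and $A=B$. We now show that the bounds (2.7) also occur for the Jacobi splitting, even for matrices with Property A, the class considered in [11, Section 3]. Recall that a matrix has Property A if its indices can be divided into two sets so that every nonzero off-diagonal entry joins one set to the other [13].

**Theorem 4.1.** *Let $\varepsilon$, $n$ and $s$ be as in Theorem* 2.2. *There is a real, normal, singular matrix $A$ of order $n+2$ with unit diagonal such that* (2.7) *holds for $B=I-T$, where $T$ is the Jacobi matrix of $A$. There is also such a matrix of order $2n+2$ with Property A.*

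*Proof.* If $A$ has unit diagonal, then $B=A$. Normality and singularity give $\operatorname{index}(B)=1$. Enlarging $\Lambda$ can only increase $\vartheta_f$ and $d_s(B)$. So it suffices that the spectrum of $A$ contain that of the matrix $B_0$ of Theorem 2.2. After adding zero rows and columns, we may assume that $B_0$ has order $n+1$.

For the first assertion, append to $B_0$ a real $1\times1$ diagonal block which makes the trace equal to $n+2$. A real matrix whose trace equals its order is orthogonally similar to a matrix with unit diagonal. Indeed, its quadratic form takes the value 1 at some unit vector, and one continues by induction on the orthogonal complement. This gives $A$.

For the second assertion, take
$$A=\begin{pmatrix}I&B_0-I\\B_0-I&I\end{pmatrix}.$$
This matrix has unit diagonal and Property A. It is orthogonally similar to $\operatorname{diag}(B_0,\,2I-B_0)$, so it is normal and its spectrum contains that of $B_0$. $\square$
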